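# A Short Proof of the Optimal Rate of the Common-directions Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Lee, and Lin proved that their common-directions method, with a suitable inner stopping condition, minimizes a smooth strongly convex function in $O(\sqrt{\kappa}\log(1/\epsilon))$ iterations. We give a short, self-contained proof that tracks the distance from the solution to the current search space. It needs no estimate sequence, momentum recursion, ball-intersection lemma, or restart. Exact and approximate subproblem solutions are covered by one calculation, and the stopping condition is a single residual test that is met in finitely many inner steps.

## 1. Introduction

We study the unconstrained problem

$$\min_{\boldsymbol w\in\mathbb R^n}\quad f(\boldsymbol w),\tag{1}$$

in which $f$ is smooth and strongly convex with condition number $\kappa$. At its $k$-th iteration, the common-directions method of Wang et al. (2019) approximately solves

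$$\min_{\boldsymbol t}\quad f(\boldsymbol w_k+P_k\boldsymbol t),\tag{2}$$

where the columns of $P_k$ span all gradients collected so far. Their main result, Theorem 5, says that for a proper inner stopping condition the method converges R-linearly with the optimal first-order complexity $O(\sqrt\kappa\log(1/\epsilon))$. This paper gives a simpler proof of that theorem.

Our argument rests on one observation. Adding a gradient to the search space lowers the best available function value, and it also brings the space closer to the solution. A long gradient guarantees progress of the first kind. A short gradient must be well aligned with the part of the solution that the space still misses, so it guarantees progress of the second kind. Adding the two estimates gives the rate.

Other analyses of subspace methods follow a virtual run of Nesterov's method (Wang et al., 2019; Kuruzov et al., 2026), sum orthogonal gradients and restart (Nemirovski and Yudin, 1983), or intersect balls (Karimi and Vavasis, 2017). The last work is the source of the quantity we track. Our contribution is a direct proof that this quantity contracts, in a form that survives approximate solution of (2).

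Section 2 states the algorithm and the theorem. Section 3 applies the theorem to stopping conditions that use no problem constants. Section 4 compares our proof with earlier ones, and Section 5 concludes. The proofs are in the appendices.

## 2. Common-directions Method with a Residual Stopping Condition

We work under the same hypothesis as Theorem 5 of Wang et al. (2019).

**Assumption 1** *The function $f$ is differentiable, and there are constants $\rho\ge\sigma>0$ such that $\nabla f$ is $\rho$ Lipschitz continuous and*

$$f(\boldsymbol u)\ge f(\boldsymbol v)+\nabla f(\boldsymbol v)^\top(\boldsymbol u-\boldsymbol v)+\frac\sigma2\|\boldsymbol u-\boldsymbol v\|^2,\quad\forall\boldsymbol u,\boldsymbol v\in\mathbb R^n.\tag{3}$$

Integrating the gradient along a segment gives the usual upper bound

$$f(\boldsymbol u)\le f(\boldsymbol v)+\nabla f(\boldsymbol v)^\top(\boldsymbol u-\boldsymbol v)+\frac\rho2\|\boldsymbol u-\boldsymbol v\|^2.\tag{4}$$

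Let $\boldsymbol w^*$ be the unique solution of (1), and write

$$f^*\equiv f(\boldsymbol w^*),\qquad\kappa\equiv\rho/\sigma,\qquad\boldsymbol g_k\equiv\nabla f(\boldsymbol w_k).$$

A point $\boldsymbol w$ is $\epsilon$-accurate if $f(\boldsymbol w)-f^*\le\epsilon$.

The theorem of Wang et al. (2019) leaves the choice of the inner stopping condition to its proof. Our choice differs from theirs: for a tolerance $\eta$, we stop when

$$\|P_k^\top\nabla f(\boldsymbol w)\|\le\eta\|\boldsymbol g_k\|.\tag{5}$$

Relative residual tests of this kind are familiar from inexact Newton methods (Dembo et al., 1982). The vector on the left is already needed for the next inner step, so checking (5) is cheap.

Algorithm 1 is Algorithm 4 of Wang et al. (2019) with this test. In it, $H$ is the Hessian or a generalized Hessian of $f$ at $\boldsymbol w$. We use only that $H$ is symmetric with $\sigma I\preceq H\preceq\rho I$.

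---

**Algorithm 1:** Common-directions method with the stopping condition (5)

Given $\boldsymbol w_0$, $\eta$, $\beta\in(0,1)$, and $\lambda>0$, do the following for $k=0,1,\dots$

1. If $\boldsymbol g_k=\boldsymbol 0$, stop.
2. Let the columns of $P_k$ be an orthonormal basis of $\operatorname{span}\{\boldsymbol g_0,\dots,\boldsymbol g_k\}$, and set $\boldsymbol w=\boldsymbol w_k$.
3. While (5) fails:
   - Solve $(P_k^\top HP_k)\boldsymbol t=-P_k^\top\nabla f(\boldsymbol w)$, and set $\boldsymbol d=P_k\boldsymbol t$.
   - Take the first $\theta\in\{1,\beta,\beta^2,\dots\}$ with $f(\boldsymbol w)-f(\boldsymbol w+\theta\boldsymbol d)\ge\frac\lambda2\theta^2\|\boldsymbol d\|^2$.
   - Replace $\boldsymbol w$ by $\boldsymbol w+\theta\boldsymbol d$.
4. Set $\boldsymbol w_{k+1}=\boldsymbol w$.

---

For $\eta=0$, step 3 is understood to solve (2) exactly.

**Theorem 2** *Let Assumption 1 hold, and let $\alpha\in(0,1)$ and $\eta\ge0$ satisfy*

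$$\alpha^2+\frac{\eta^2}{1-\alpha}\le\frac1\kappa.\tag{6}$$

*Then the iterates of Algorithm 1 satisfy*

$$f(\boldsymbol w_k)-f^*\le(1-\alpha)^k\Big(f(\boldsymbol w_0)-f^*+\frac\sigma2\|\boldsymbol w_0-\boldsymbol w^*\|^2\Big),\tag{7}$$

*and every inner loop is finite if $\eta>0$. In particular, with $\alpha=\eta=1/(2\sqrt\kappa)$, the method converges R-linearly, and $\boldsymbol w_k$ is $\epsilon$-accurate whenever*

$$k\ge2\sqrt\kappa\,\log\frac{2(f(\boldsymbol w_0)-f^*)}{\epsilon}.$$

Appendix A contains the whole proof.

The last assertion is Theorem 5 of Wang et al. (2019). Their proof gives the explicit bound (7) with $\alpha=1/\sqrt\kappa$; see their inequality (74). Theorem 2 gives the same bound for exact solves (let $\alpha\uparrow1$ if $\kappa=1$). It also gives every $\alpha<1/\sqrt\kappa$ with finite inner loops, because (6) then holds for some $\eta>0$.

## 3. Application to Parameter-free Stopping Conditions

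Choosing a fixed $\eta$ requires an upper bound on $\kappa$. A decreasing tolerance removes this requirement. The next result is a by-product and is not needed for Theorem 2.

**Corollary 3** *Let Assumption 1 hold, and let iteration $k$ of Algorithm 1 use a tolerance $\eta_k>0$. If $\eta_k\le1/(2\sqrt\kappa)$ for all $k\ge k_0$, then*

$$f(\boldsymbol w_k)-f^*\le2\Big(1-\frac1{2\sqrt\kappa}\Big)^{k-k_0}\big(f(\boldsymbol w_0)-f^*\big),\quad\forall k\ge k_0.\tag{8}$$

See Appendix B for the proof. For example, $\eta_k=1/(k+2)$ allows $k_0=\lceil2\sqrt\kappa\rceil$. The complexity is then still $O(\sqrt\kappa\log(1/\epsilon))$, and the stopping condition involves neither $\sigma$ nor $\rho$.

## 4. Related Works

With exact solves, Algorithm 1 is the greedy first-order method studied by Drori and Taylor (2020). We discuss three ways of proving acceleration for such methods, and identify the steps that our proof removes and the ideas that it borrows.

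### 4.1 Estimate Sequences and Virtual Momentum

Following Nesterov (2003), Wang et al. (2019) construct a sequence of quadratic functions. They derive one recursion for the minimum values and another for the minimizers,

$$\boldsymbol v_{k+1}=(1-\alpha)\boldsymbol v_k+\alpha\boldsymbol w_k-\frac\alpha\sigma\boldsymbol g_k,\tag{9}$$

and compare the minimum values with $f(\boldsymbol w_k)$ by induction. Their stopping condition consists of two inequalities involving $\boldsymbol v_{k+1}$, $\sigma$, and $\rho$. For finite termination, two exceptional points must be tested before the inner loop starts. Diakonikolas and Orecchia (2019) use related quadratic models to analyze conjugate gradients.

The shortest version of this approach that we know is Lemma 3.3 of Kuruzov et al. (2026), which replaces the quadratic models by a potential containing $\|\boldsymbol v_k-\boldsymbol w^*\|^2$. To apply it, one must still introduce the recursion (9), expand its three-term square, and check that the momentum lies in the search space. For approximate solves, the lemma assumes sufficient descent and leaves an accumulated error, and both must then be controlled through the stopping condition.

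Our proof has no counterpart of (9). The comparison point is the projection of $\boldsymbol w^*$ onto the search space. It lies in that space by definition, and Pythagoras' theorem supplies the term for which (9) needs its convex combination. We measure inexactness by the squared projected gradient, as Kuruzov et al. (2026) do. In our proof a single inequality for this quantity yields both the descent and the error bound, and no errors remain to be summed.

### 4.2 Geometric Arguments

The closest earlier result is Theorem 1 of Karimi and Vavasis (2017). It concerns an idealized method that minimizes exactly over planes defined using $\boldsymbol w^*$. Their potential is the function gap plus a multiple of the squared distance from $\boldsymbol w^*$ to the plane. Ours is the same potential for the span of the gradients, with a residual term added.

They prove contraction with the geometric lemma of Bubeck et al. (2015). This requires placing $\boldsymbol w^*$ in two balls, verifying conditions on the radii, and computing an enclosing ball for the intersection. We replace these steps by evaluating the distance at one explicit point. The resulting cancellation of $\|\boldsymbol g_k\|^2$ between a short step and a long step is standard in accelerated methods, and is emphasized by Allen-Zhu and Orecchia (2017).

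### 4.3 Orthogonal Gradients and Restarts

An argument going back to Nemirovski and Yudin (1983) sums the convexity inequalities over a block of $O(\sqrt\kappa)$ iterations. Orthogonality of the gradients and the Cauchy–Schwarz inequality show that the gap is halved, and the analysis is then restarted. See Chewi (2026, Section 5) for the quadratic case.

This argument is also brief when (2) is solved exactly, although it loses a constant factor in the exponent of (7). After a finite inner loop, however, the gradients need not be orthogonal, so further perturbation estimates are required; see Kuruzov and Stonyakin (2024) for analyses of this type. Our proof looks at one iteration and never uses orthogonality between gradients.

## 5. Conclusions

The optimal rate of the common-directions method follows from Pythagoras' theorem and two trial points in the enlarged search space. The same calculation handles exact and approximate subproblem solutions. It also shows that a relative residual test is a proper inner stopping condition, and that its tolerance can be chosen without knowing the problem constants.

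## References

Zeyuan Allen-Zhu and Lorenzo Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. In *Innovations in Theoretical Computer Science*, 2017.

Sébastien Bubeck, Yin Tat Lee, and Mohit Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

Sinho Chewi. Lectures on optimization. arXiv:2605.07006, 2026.

Ron S. Dembo, Stanley C. Eisenstat, and Trond Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19(2):400–408, 1982.

Jelena Diakonikolas and Lorenzo Orecchia. Conjugate gradients and accelerated methods unified: The approximate duality gap view. arXiv:1907.00289, 2019.

Yoel Drori and Adrien B. Taylor. Efficient first-order methods for convex minimization: A constructive approach. *Mathematical Programming*, 184:183–220, 2020.

Sahar Karimi and Stephen Vavasis. A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent. arXiv:1712.09498, 2017.

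Ilya Kuruzov and Fedor Stonyakin. On some versions of subspace optimization methods with inexact gradient information. arXiv:2407.01051, 2024.

Ilya Kuruzov, Ivan Dorofeev, and Alexander Gasnikov. Forgetting matters: When subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

Arkadi S. Nemirovski and David B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Yurii E. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer Academic Publishers, 2003.

Po-Wei Wang, Ching-pei Lee, and Chih-Jen Lin. The common-directions method for regularized empirical risk minimization. *Journal of Machine Learning Research*, 20(58):1–49, 2019.

## Appendix A. Proof of Theorem 2

**The rate.** The iterate $\boldsymbol w_k$ lies in the affine space

$$A_k\equiv\boldsymbol w_0+\operatorname{span}\{\boldsymbol g_0,\dots,\boldsymbol g_{k-1}\},\qquad A_0\equiv\{\boldsymbol w_0\}.$$

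Let $\boldsymbol y_k$ be the orthogonal projection of $\boldsymbol w^*$ onto $A_k$. Define the gap, the distance term, and the residual by

$$\delta_k\equiv f(\boldsymbol w_k)-f^*,\qquad r_k\equiv\frac\sigma2\|\boldsymbol y_k-\boldsymbol w^*\|^2,\qquad e_k\equiv\frac{\|P_{k-1}^\top\boldsymbol g_k\|^2}{2\sigma},$$

with $e_0\equiv0$. For exact solves, every $e_k$ is zero. Writing $\boldsymbol u-\boldsymbol w_k=P_{k-1}\boldsymbol t$ and completing the square in $\boldsymbol t$ gives

$$\boldsymbol g_k^\top(\boldsymbol u-\boldsymbol w_k)+\frac\sigma2\|\boldsymbol u-\boldsymbol w_k\|^2\ge-e_k,\quad\forall\boldsymbol u\in A_k,\tag{10}$$

which is trivial for $k=0$.

By (3) and Pythagoras' theorem,

$$\boldsymbol g_k^\top(\boldsymbol w_k-\boldsymbol w^*)\ge\delta_k+\frac\sigma2\|\boldsymbol w_k-\boldsymbol w^*\|^2=\delta_k+r_k+\frac\sigma2\|\boldsymbol y_k-\boldsymbol w_k\|^2.$$

Adding (10) with $\boldsymbol u=\boldsymbol y_k$, we obtain

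$$\boldsymbol g_k^\top(\boldsymbol y_k-\boldsymbol w^*)\ge\delta_k+r_k-e_k.\tag{11}$$

We now try two points of $A_{k+1}$. The first, $\boldsymbol y_k-(\alpha/\sigma)\boldsymbol g_k$, is no closer to $\boldsymbol w^*$ than $\boldsymbol y_{k+1}$ is. Hence, by (11),

$$r_{k+1}\le\frac\sigma2\Big\|\boldsymbol y_k-\boldsymbol w^*-\frac\alpha\sigma\boldsymbol g_k\Big\|^2\le r_k-\alpha(\delta_k+r_k-e_k)+\frac{\alpha^2}{2\sigma}\|\boldsymbol g_k\|^2.\tag{12}$$

The second is $\boldsymbol u=\boldsymbol w_k-\boldsymbol g_k/\rho$. Bounding $f(\boldsymbol u)$ from below by (3) and (10) at $\boldsymbol w_{k+1}$, and from above by (4) at $\boldsymbol w_k$, gives

$$\delta_{k+1}-e_{k+1}\le f(\boldsymbol u)-f^*\le\delta_k-\frac1{2\rho}\|\boldsymbol g_k\|^2.\tag{13}$$

Add (12) and (13). By (6) and (5), the gradient terms contribute

$$-\Big(\frac1\kappa-\alpha^2\Big)\frac{\|\boldsymbol g_k\|^2}{2\sigma}\le-\frac{\eta^2\|\boldsymbol g_k\|^2}{2\sigma(1-\alpha)}\le-\frac{e_{k+1}}{1-\alpha}.$$

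Therefore,

$$\delta_{k+1}+r_{k+1}+\frac\alpha{1-\alpha}e_{k+1}\le(1-\alpha)\Big(\delta_k+r_k+\frac\alpha{1-\alpha}e_k\Big).\tag{14}$$

All terms are nonnegative, $\boldsymbol y_0=\boldsymbol w_0$, and $e_0=0$, so iterating (14) proves (7).

**Finite inner loops.** Let $\eta>0$ and $\boldsymbol g_k\ne\boldsymbol 0$. An inner direction $\boldsymbol d=P_k\boldsymbol t$ satisfies $P_k^\top H\boldsymbol d=-P_k^\top\nabla f(\boldsymbol w)$, so

$$-\nabla f(\boldsymbol w)^\top\boldsymbol d=\boldsymbol d^\top H\boldsymbol d\ge\sigma\|\boldsymbol d\|^2\quad\text{and}\quad\|P_k^\top\nabla f(\boldsymbol w)\|\le\rho\|\boldsymbol d\|.$$

By the first inequality and (4), the line search accepts every $\theta\le2\sigma/(\rho+\lambda)$. It therefore ends with $\theta\ge\bar\theta\equiv\min\{1,2\beta\sigma/(\rho+\lambda)\}$. By the second inequality, $\|\boldsymbol d\|>\eta\|\boldsymbol g_k\|/\rho$ while (5) fails. Each inner step thus lowers $f$ by at least the fixed positive amount $\frac\lambda2(\bar\theta\eta\|\boldsymbol g_k\|/\rho)^2$. Since $f\ge f^*$, the loop ends.

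**The complexity.** The choice $\alpha=\eta=1/(2\sqrt\kappa)\le1/2$ makes the left side of (6) at most $3/(4\kappa)$. Inequality (3) at $\boldsymbol v=\boldsymbol w^*$ gives $\frac\sigma2\|\boldsymbol w_k-\boldsymbol w^*\|^2\le\delta_k$ for every $k$. Hence (7) yields

$$\frac\sigma2\|\boldsymbol w_k-\boldsymbol w^*\|^2\le\delta_k\le2\delta_0\exp\Big(-\frac k{2\sqrt\kappa}\Big).$$

This proves the iteration bound and the R-linear convergence of both the function values and the iterates. ∎

## Appendix B. Proof of Corollary 3

The inner loops are finite as in Appendix A. The derivation of (14) uses the spaces $A_k$ only through (10) and the relations

$$\boldsymbol w_k\in A_k,\qquad A_k+\operatorname{span}\{\boldsymbol g_k\}\subseteq A_{k+1}.$$

These remain true for $k\ge k_0$ if we replace $A_{k_0}$ by $\{\boldsymbol w_{k_0}\}$ and $e_{k_0}$ by $0$. For such $k$, condition (5) holds with $\eta=1/(2\sqrt\kappa)$, so (14) holds with $\alpha=1/(2\sqrt\kappa)$. Thus

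$$\delta_k\le(1-\alpha)^{k-k_0}\Big(\delta_{k_0}+\frac\sigma2\|\boldsymbol w_{k_0}-\boldsymbol w^*\|^2\Big)\le2(1-\alpha)^{k-k_0}\delta_{k_0}.$$

The line search never increases $f$, so $\delta_{k_0}\le\delta_0$, and (8) follows. ∎
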